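\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Decomposition Theorem for\\ Bisimulation Functions of Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional methods assemble a bisimulation function for a large system, by sums or maxima, from terms that each involve few components. We determine, up to constants, how many components these terms must involve in the worst case. We consider nonlinear networks of bounded degree, with compact convex state sets and uniformly $C^2$ dynamics, that are incrementally exponentially stable in the Euclidean norm with uniform constants. The answer depends on the location of the external inputs: it is the largest scale up to which some set of externally driven components forms an expander. Every such network has a bisimulation function whose square is a sum of terms of this size. In particular, $O(1+m)$ components per term suffice when $m$ components are driven, whatever the graph. Conversely, for every graph and every placement of the inputs, we construct a stable network for which terms of this size are necessary. On a fully driven expander, one term must then involve a fixed fraction of all components, polynomials need linear degree, and maxima of positive semidefinite quadratic forms need exponentially many pieces.
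\end{abstract}

\section{Introduction}

Large dynamical systems are designed by wiring together small components, and one would like their analysis to follow the same pattern. A circuit with thousands of elements is out of reach of methods that treat its state as a whole, while each of its parts may be easy to study.

Bisimulation functions~\cite{GP07} bound the distance between two trajectories of a system. They are a basic tool for verification by simulation and for symbolic abstraction. Girard~\cite{Girard} showed that, under a small gain condition, a weighted sum of bisimulation functions of two subsystems is a bisimulation function of their interconnection. Related theorems treat many subsystems, nonlinear gains and dissipativity conditions~\cite{JMW,DRW,RZ,ZA}. These results produce a sum or a maximum of functions of few components, a structure that also removes the curse of dimensionality from the approximation of Lyapunov functions~\cite{Grune}. However, their conditions are only sufficient. When they fail, one may try larger or overlapping subsystems, or a better rule. The question is whether this must eventually succeed, and with how large subsystems.

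Converse results are known in particular situations. Separable functions exist for classes of monotone systems~\cite{DIRR,MS}. Small gain conditions become necessary for finite-step Lyapunov functions~\cite{NGGRW}, with a horizon that, for the Euclidean norm, grows with the number of components. For linear systems over proximity graphs, stability is equivalent to localized conditions~\cite{MoteeSun}. A function has separable approximations if its sensitivities are assumed to decay faster than the graph grows~\cite{SSKG}. In the negative direction, the obstructions in~\cite{IDW,DIRR} concern a fixed splitting of the state into disjoint blocks.

In this paper, we answer the question in the worst case, for smooth networks of bounded degree on compact sets that are incrementally exponentially stable. The model of~\cite{Girard} distinguishes interconnection inputs from external inputs, and this distinction turns out to be decisive. We attach a number $\kappa_r$, depending on a range $r$, to the set of components that have an external input. Theorem~\ref{th:up} shows that terms with $O(\kappa_r)$ components always suffice, where $r$ depends only on the degree and on the regularity and stability constants. Theorem~\ref{th:low} shows that, for every $r$ and suitable constants, terms with $\Omega(\kappa_r)$ components are necessary. The lower bound is about the existence of the function. It therefore holds for any choice of subsystems, overlapping or not, and any way of verifying the decrease condition. We are not aware of an earlier result of either kind.

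Several tools are borrowed. The upper bound combines the classical integral construction of converse Lyapunov theory with a commutator estimate, as in operator norm localization~\cite{Sako}, and with a variant of a partition lemma from~\cite{RWZ,Elek}. The lower bound uses a sparse random code~\cite{Gallager}, built inside an expanding graph by the local lemma in the spirit of~\cite{Kun}. The idea of defeating local reasoning by bounded independence comes from proof complexity~\cite{Grigoriev,Schoenebeck}.

We first describe the networks and the number $\kappa_r$. We then recall bisimulation functions, prove the two theorems and draw their consequences.

\section{Compositional Modelling of Networks}

Let $G$ be a finite connected graph with vertex set $I$ and $N=|I|$, in which every vertex has fewer than $D$ neighbours, $D\ge2$. We write $d$ for the graph distance and $B_n(S)$ for the set of vertices within distance $n$ of $S$, so that $|B_n(S)|\le D^n|S|$. We denote by $\partial S$ the set of endpoints of the edges between $S$ and $I\setminus S$. Norms are Euclidean unless indicated, and $x_S=(x_i)_{i\in S}$.

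Each vertex carries a component
$$
\Sigma_i:\ \dot x_i(t)=f_i(x_i(t),v_i(t),w_i(t)).
$$
The state $x_i$ lies in a compact convex set $X_i\subset\R^{n_i}$ with nonempty interior. The interconnection input $v_i$ lies in the product of the sets $X_j$ of the neighbours of $i$. The external input $w_i$ lies in a compact convex set. Input signals are measurable, and $X_i$ is assumed forward invariant for all of them. Only the components in a set $A\subset I$, called \emph{driven}, may have an external input.

Feeding each $v_i$ with the states of the neighbours gives a system $\Sigma:\dot x=f(x,w)$ on $X=\prod_iX_i$. In the same way, a set $B\subset I$ defines a subsystem $\Sigma_B$, for which the states of the adjacent components outside $B$ form a free input $v$.

\begin{definition}
The system $\Sigma$ is a stable network on $(G,A)$ with data $(D,L,M,\lambda)$, where $L,M,\lambda>0$, if the following hold.
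\begin{enumerate}
\item Each $f_i$ is $C^2$ near its domain. On this domain, $f_i$ and its first and second partial derivatives with respect to the blocks $x_j$ and $w_i$ have norm at most $L$.
\item Any two trajectories of $\Sigma$ with the same external input satisfy
\begin{equation}\label{eq:stab}
\|x(t)-x'(t)\|\le Me^{-\lambda t}\|x(0)-x'(0)\|,\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{definition}

No stability is required of the components or of the subsystems. The next definition measures how hard it is to break the driven components into groups with few contacts.

\begin{definition}\label{def:kappa}
For an integer $r\ge1$, the expansion scale $\kappa_r(G,A)$ is the least integer $k\ge1$ with the following property. Every nonempty $J\subset A$ contains a nonempty set $S$, with $|S|\le k$, for which at most $|S|/r$ pairs $(u,v)\in S\times(J\setminus S)$ satisfy $d(u,v)\le r$.
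\end{definition}

Taking $S=J$ shows that $\kappa_r(G,A)\le\max(1,|A|)$.

\section{Decomposition of Bisimulation Functions}

We first define bisimulation functions and their width. We then bound the width from above and from below.

\subsection{Bisimulation functions}

\begin{definition}
A Lipschitz function $V:X\times X\to\R^+$ that vanishes on the diagonal is a bisimulation function for $\Sigma$, with rate $\lambda_V>0$ and gain $\gamma_V\ge0$, if for all $x,x',w,w'$,
\begin{equation}\label{eq:bis}
\|x-x'\|\le V(x,x'),\qquad \dot V\le-\lambda_VV(x,x')+\gamma_V\|w-w'\|.
\end{equation}
Here $\dot V$ is the upper right derivative of $V(x(t),x'(t))$ at $t=0$, for the trajectories starting from $x,x'$ with constant inputs $w,w'$.
\end{definition}

This is the definition of~\cite{Girard}, adapted to compact sets. We replace smoothness by Lipschitz continuity, because (\ref{eq:bis}) rules out differentiability at $(x,x)$ for an interior equilibrium $x$. The differential inequality holds almost everywhere along all pairs of trajectories. Thus, as in~\cite{Girard},
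$$
\|x(t)-x'(t)\|\le V(x(t),x'(t))\le e^{-\lambda_Vt}V(x(0),x'(0))+\frac{\gamma_V}{\lambda_V}\|w-w'\|_\infty .
$$
In particular, an estimate of the form (\ref{eq:stab}) is necessary for $V$ to exist.

\begin{definition}
A term of size $K$ is a continuous real function of $(x_S,x'_S)$ for some $S\subset I$ with $|S|\le K$. The width of $V$ is the least $K$ such that, for some continuous strictly increasing $\varphi:\R^+\to\R$, the function $\varphi\circ V$ is a finite sum or a finite maximum of terms of size $K$.
\end{definition}

The sets $S$ may overlap and need not be connected, and the number and signs of the terms are free. Applying the theorem of~\cite{Girard} hierarchically, starting from subsystems with at most $K$ components, gives width at most $K$. So does every other construction of sum type or of maximum type. If $V^2$ is a polynomial of degree $K$, as in sum of squares methods~\cite{GP05}, then the width is again at most $K$.

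\subsection{A Decomposition Result for Bisimulation Functions}

\begin{theorem}\label{th:up}
For all data $(D,L,M,\lambda)$ there exist $r$ and $C$ such that the following holds for all $(G,A)$. Every stable network on $(G,A)$ with these data has a bisimulation function $V$ with rate $\lambda/2$, gain $C$ and $V(x,x')\le C\|x-x'\|$, whose square is a sum of at most $3N$ terms of size $C\kappa_r(G,A)$.
\end{theorem}

The proof uses two lemmas. The first one covers the network by sets that are either small or far from the inputs.

\begin{lemma}\label{lem:cover}
For all $D$, $\eta>0$ and integers $R\ge1$ there exist $r$ and $C$ with the following property. For all $(G,A)$, there are at most $2N$ sets $S\subset I$, with weights $\alpha_S>0$, such that
\begin{equation}\label{eq:cover}
\sum_{S:\,j\in S}\alpha_S=1,\qquad\sum_{S:\,j\in\partial S}\alpha_S\le\eta\qquad(j\in I),
\end{equation}
and each of these sets satisfies $|S|\le C\kappa_r(G,A)$ or $B_R(S)\cap A=\emptyset$.
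\end{lemma}

{\it Proof}: If $A$ is empty, take $S=I$. Otherwise let $\eta'=\eta/(2D)$, $m=\lceil2/\eta'\rceil$ and $r_0=2(R+m)$. Let $\Gamma$ be the graph on $A$ that joins vertices at distance at most $r_0$ in $G$. Its degrees are less than $D'=D^{r_0}$. Given a partition of a graph, call a vertex \emph{cut} if it has a neighbour in another cell.

We claim that, for a suitable $r\ge r_0$, there is a random partition of $\Gamma$ into cells of size at most $\kappa_r$ in which each vertex is cut with probability at most $\eta'$. By the minimax theorem, it suffices to find, for each positive probability vector $\pi$ on $A$, one such partition whose cut vertices have mass at most $\eta'$. Set
$$
\tilde\pi_u=\max_v\,(2D')^{-d_\Gamma(u,v)}\pi_v .
$$
Then $\tilde\pi\ge\pi$, the total mass of $\tilde\pi$ is at most $2$, and $\ell_u=\log_{2D'}\tilde\pi_u$ changes by at most $1$ along an edge of $\Gamma$. For an integer $n$, split $A$ into layers according to $\lfloor(\ell_u+t)/n\rfloor$. By averaging over $t\in[0,n)$, we can choose $t$ so that the cut vertices have $\tilde\pi$-mass at most $2D'/n$.

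From each layer $J$, repeatedly remove a set given by Definition~\ref{def:kappa}. This cuts at most $|J|/r$ edges of $\Gamma$. Since $\tilde\pi_u\le(2D')^n\tilde\pi(J)/|J|$ on $J$, the additional mass over all layers is at most $4(2D')^n/r$. Choosing $n$, and then $r$, large enough proves the claim.

Now draw $\rho$ uniformly in $\{R,\dots,R+m-1\}$, and fix for each $i$ a nearest vertex $a(i)\in A$. Partition $B_\rho(A)$ according to the cell of $a(i)$, and let $I\setminus B_\rho(A)$ be one more cell. This last cell is at distance more than $R$ from $A$, and the others have size at most $D^{R+m}\kappa_r$. A vertex $i$ is cut only if $d(i,A)\in\{\rho,\rho+1\}$ or $a(i)$ is cut in $\Gamma$. This has probability at most $2\eta'$, and then $i\in\partial S$ for at most $D$ cells $S$. Hence (\ref{eq:cover}) holds when $\alpha_S$ is the probability that $S$ is a cell. By Carath\'eodory's theorem for cones, the $2N$ sums in (\ref{eq:cover}) can be reproduced with at most $2N$ of these sets.~$\blacksquare$

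\medskip
The second lemma compares the network with its subsystems. Fix $T>0$ and $R\ge1$. For $x,x'\in X$, let
$$
\delta=x-x',\qquad\hat\delta_i=\max_jD^{-d(i,j)}\|\delta_j\| .
$$
Since $\sum_iD^{-2d(i,j)}\le2$, we have $\|\hat\delta\|^2\le2\|\delta\|^2$. Let $\delta(t)$ be the difference of the trajectories of $\Sigma$ from $x$ and $x'$ under a common input $w$. Similarly, run $\Sigma_{B_R(i)}$ from the restrictions of $x$ and $x'$, under $w$ and a common input $v^i$. Let $\delta^i(t)$ be the $i$-th component of the difference of these two trajectories.

\begin{lemma}\label{lem:local}
There is a constant $C$, depending on the data and on $T$ but not on $R$, such that for all inputs, all $t\le T$, all $i,j\in I$ and all $S\subset I$,
\begin{align}
&\|\delta^i(t)\|\le C\hat\delta_i,\qquad\|\delta_j(t)\|\le CD^{d(i,j)}\hat\delta_i,\label{eq:l1}\\
&\|\delta^i(T)-\delta_i(T)\|\le C2^{-R}\hat\delta_i,\label{eq:l2}\\
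&\|\delta_S(T)\|\le Me^{-\lambda T}\|\delta_S\|+C\|\hat\delta_{\partial S}\|.\label{eq:l3}
\end{align}
\end{lemma}

{\it Proof}: Write $d_j=d(i,j)$. Let $B\subset I$, $q\ge1$ and $g\ge0$, and let $e_j\ge0$, $j\in B$, be continuous functions. Gronwall's lemma applied to $\max_jq^{-d_j}e_j$ gives
\begin{equation}\label{eq:gron}
e_j(t)\le gq^{d_j}+L\int_0^t\sum_{l\in B\cap B_1(j)}e_l\quad(\forall j,t)
\quad\Longrightarrow\quad e_j(t)\le ge^{LDqt}q^{d_j}.
\end{equation}
For $s\in[0,1]$, let $z(t)$ and $y(t)$ be the trajectories of $\Sigma$ and $\Sigma_{B_R(i)}$ from $x'+s\delta$, and let $\xi(t)$ and $\zeta(t)$ be their derivatives in $s$. Then $\delta(t)=\int_0^1\xi(t)\,ds$ and $\delta^i(t)=\int_0^1\zeta_i(t)\,ds$, so it suffices to estimate $\xi$ and $\zeta$.

By (\ref{eq:gron}) with $q=D$, both $\|\xi_j\|$ and $\|\zeta_j\|$ are at most $CD^{d_j}\hat\delta_i$. This gives (\ref{eq:l1}).

For $d_j=R$ we have $\|z_j-y_j\|\le2LT$, while for $d_j<R$ the two trajectories obey the same equation. So (\ref{eq:gron}) with $q=2D$ gives $\|z_j-y_j\|\le C(2D)^{d_j-R}$. For $d_j<R$, the bound on second derivatives then yields
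$$
\|\dot\xi_j-\dot\zeta_j\|\le L\sum_{l\in B_1(j)}\|\xi_l-\zeta_l\|+C(2D)^{d_j-R}D^R\hat\delta_i .
$$
For $d_j=R$ we already know that $\|\xi_j-\zeta_j\|\le CD^R\hat\delta_i$. Hence (\ref{eq:gron}) applies with $q=2D$ and $g=C2^{-R}\hat\delta_i$, which gives (\ref{eq:l2}).

Finally, let $\Lambda(t)$ be the Jacobian of $f$ along $z(t)$, so that $\|\Lambda\|\le LD$. By (\ref{eq:stab}), its transition matrix on $[0,T]$ has norm at most $Me^{-\lambda T}$. This follows by differentiation at interior initial states, and by continuity at the others. If $\Pi$ is the projection on the coordinates in $S$, then
$$
\tfrac{d}{dt}\Pi\xi=\Lambda\Pi\xi+(\Pi\Lambda-\Lambda\Pi)\xi .
$$
The last term involves only the edges leaving $S$. Its norm is at most $LD\|\xi_{\partial S}\|\le C\|\hat\delta_{\partial S}\|$, and variation of constants gives (\ref{eq:l3}).~$\blacksquare$

\medskip
{\it Proof of Theorem~\ref{th:up}}: Let $\mu=3\lambda/4$ and $c=4(LD+\mu)$, and choose $T>0$ with $Me^{-\lambda T}\le e^{-\mu T}/4$. The numbers $\eta$ and $R$ are fixed below, and the constants $C$ in this proof do not depend on them. With the sets and weights of Lemma~\ref{lem:cover}, define
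\begin{equation}\label{eq:V}
V^2=\|\delta\|^2+c\sum_S\alpha_SU_S,\qquad
U_S(x,x')=\sup_{w,\,(v^i)_{i\in S}}\ \sum_{i\in S}\int_0^Te^{2\mu t}\|\delta^i(t)\|^2dt .
\end{equation}
The function $U_S$ depends only on the components in $B_R(S)$. If $B_R(S)\cap A=\emptyset$, then $w$ plays no role and $U_S=\sum_{i\in S}U_{\{i\}}$. Collecting the multiples of $U_{\{i\}}$ together with $\|\delta_i\|^2$, we obtain at most $3N$ terms of the required size.

Each $\sqrt{U_S}$ is a supremum of pseudometrics and is at most $C\|\hat\delta_S\|$ by (\ref{eq:l1}). Hence the terms are continuous, and $V$ is a metric with $\|\delta\|\le V\le C\|\delta\|$. In particular $V$ is $C$-Lipschitz in each argument, so replacing $w'$ by $w$ changes $\dot V$ by at most $CL\|w-w'\|$. It remains to prove that $\dot V\le-\lambda V/2$ for a common input and $x\ne x'$.

By (\ref{eq:l2}), (\ref{eq:l3}), (\ref{eq:cover}) and Minkowski's inequality,
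\begin{equation}\label{eq:term}
\Big(\sum_S\alpha_S\sup_{w,(v^i)}\sum_{i\in S}\|\delta^i(T)\|^2\Big)^{1/2}
\le\big(Me^{-\lambda T}+C\sqrt\eta+C2^{-R}\big)\|\delta\|\le\tfrac12e^{-\mu T}\|\delta\|,
\end{equation}
provided that $\eta$ is small and $R$ is large.

Let $x(t),x'(t)$ be the trajectories under the common input, and let $0<h\le\min(1,T)$. On $[0,h]$, their restrictions to $B_R(i)$ are trajectories of $\Sigma_{B_R(i)}$ with interconnection inputs $\bar v$ and $\bar v'$. By (\ref{eq:l1}), the blocks of $\bar v-\bar v'$ have norm at most $CD^R\hat\delta_i$. They enter only the equations at distance $R$ from $i$.

Continue both trajectories after time $h$ with any common inputs. Replacing $\bar v'$ by $\bar v$ on $[0,h]$ changes the $i$-th component of the second one by at most $Ch2^{-R}\hat\delta_i$ on $[0,T+h]$, by (\ref{eq:gron}) with $q=2D$. Up to this error, $\delta^i(t)$ computed from $(x(h),x'(h))$ is thus equal to $\delta^i(t+h)$ computed from $(x,x')$ with the concatenated inputs. Minkowski's inequality gives
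$$
V(x(h),x'(h))\le\tilde V+Ch2^{-R}\|\delta\|,
$$
where
$$
\tilde V^2=\|\delta(h)\|^2+ce^{-2\mu h}\sum_S\alpha_S\sup_{w,(v^i)}\sum_{i\in S}\int_h^{T+h}e^{2\mu t}\|\delta^i(t)\|^2dt .
$$
The functions $\delta^i$ are $2L$-Lipschitz in time and $\delta^i(0)=\delta_i$. So, uniformly in the inputs, the last integral equals the integral over $[0,T]$ plus
$$
h\big(e^{2\mu T}\|\delta^i(T)\|^2-\|\delta_i\|^2\big)+o(h).
$$
Using (\ref{eq:cover}), (\ref{eq:term}) and $\|\delta(h)\|\le e^{LDh}\|\delta\|$, we get
$$
\tilde V^2\le(1-2\mu h)V^2+h\big(2LD+2\mu-\tfrac34c\big)\|\delta\|^2+o(h)\le(1-2\mu h)V^2+o(h).
$$
Therefore $\dot V\le-(\mu-C2^{-R})V$, which is at most $-\lambda V/2$ for $R$ large. All the choices depend on the data only.~$\blacksquare$

\medskip
Each term of (\ref{eq:V}) is the value of a finite horizon problem posed on its own components, and the weights depend only on $(G,A)$ and the data. Note that (\ref{eq:stab}) is assumed here: the theorem does not provide a local test for it.

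\subsection{An Indecomposability Result for Bisimulation Functions}

We now show that the size of the terms in Theorem~\ref{th:up} cannot be reduced.

\begin{theorem}\label{th:low}
For all $D$ and $r$ there exist $L,M,\lambda,c>0$ and $n_0$ such that the following holds. Every $(G,A)$ with degrees less than $D$ carries a stable network with data $(D,L,M,\lambda)$, and with components of dimension at most $n_0$, all of whose bisimulation functions $V$ have these two properties.
\begin{enumerate}
\item[(a)] The width of $V$ is at least $c\,\kappa_r(G,A)$.
\item[(b)] If $V^\theta=\max(F_1,\dots,F_\nu)$, where $\theta\ge1$ and each $F_j$ is nonnegative and is a sum of terms of size $K$, then $K\ln(2\nu)\ge c\,\kappa_r(G,A)$.
\end{enumerate}
\end{theorem}

The network consists of oscillators. The inputs can amplify them when their phases form a word of a certain code. The oscillators rotate at different speeds, which carries every codeword away from the code, so the amplification cannot last and the network is stable. However, a small set of components cannot tell a codeword from a rotated one. A function of small width would therefore have to decrease as if the amplification went on forever.

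Write $k=\kappa_r(G,A)$. If $k=1$, the decoupled network $\dot x_i=-x_i$ on $[-1,1]$ will do, so we assume $k\ge2$. From now on, all constants depend on $D$ and $r$ only.

\begin{lemma}\label{lem:H}
There is a nonempty set $J\subset A$ such that the graph $H$ induced on $B_r(J)$ has the following property. If $S\subset H$ and $|S|<k$, then the number $e(S)$ of edges of $H$ leaving $S$ is at least $\varepsilon|S|$, where $\varepsilon=1/(2rD^{3r})$.
\end{lemma}

{\it Proof}: Take a set $J$ for which the property in Definition~\ref{def:kappa} fails with $k-1$. At least $|S\cap J|/r$ pairs in $(S\cap J)\times(J\setminus S)$ are joined by a path of length at most $r$. Such a path lies in $H$ and contains an edge leaving $S$, and one edge serves at most $D^{2r}$ pairs. Thus $|S\cap J|\le rD^{2r}e(S)$. Moreover, a shortest path from a vertex of $S$ to $J$ ends in $S\cap J$ or leaves $S$. Hence $|S|\le D^r(|S\cap J|+e(S))$.~$\blacksquare$

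\medskip
In the rest of this subsection, balls and adjacency refer to $H$. Lemma~\ref{lem:H} implies
\begin{equation}\label{eq:grow}
|B_p(S)|\ge\min\big((1+\varepsilon/D)^p|S|,\ k\big).
\end{equation}
Let $\T$ be the unit circle and $\Disc$ the closed unit disc of $\C$. Each vertex will carry $b$ oscillators, indexed by $a=(v,l)\in\mathcal A=H\times\{1,\dots,b\}$. We write $\sigma^m=\prod_u\sigma_u^{m_u}$. The next lemma constructs the code.

\begin{lemma}\label{lem:code}
There are constants $p,b,Q$, signs $s_a=\pm1$, and vectors $m_a\in\{0,\dots,Q-1\}^H$ with $m_{(v,l)}$ supported in $B_p(v)$, such that:
\begin{enumerate}
\item[(i)] if $|S|\le k/(2b)$, the vectors $m_{(v,l)}$ with $v\in S$ are linearly independent;
\item[(ii)] for every $\tau\in\T^H$, every nonempty connected set $S$ with $|B_p(S)|\le2|S|$ contains a vertex $v$ with $|\chi_v(\tau)|\le1/2$, where
$$
\chi_v(\tau)=\frac1b\sum_{l=1}^bs_{(v,l)}\tau^{m_{(v,l)}} .
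$$
\end{enumerate}
\end{lemma}

{\it Proof}: We use the Lov\'asz local lemma~\cite{AS}. It states that finitely many events $E_U$ can all be avoided if there are $x_U\in[0,1)$ with $\Pr(E_U)\le x_U\prod(1-x_{U'})$, where the product runs over a set of indices such that $E_U$ is jointly independent of the remaining events.

Suppose that independent random variables are attached to the vertices. Suppose also that, for each nonempty connected $U\subset H$, the event $E_U$ depends only on the variables in $U$ and
\begin{equation}\label{eq:lll}
\Pr(E_U)\le\vartheta^{|U|},\qquad\vartheta=1/(6D^2).
\end{equation}
A vertex lies in at most $D^{2n}$ connected sets of size $n$. So $x_U=(4D^2)^{-|U|}$ satisfies $\sum_{U\ni v}x_U\le1/3$, and $\prod_{U'\cap U\ne\emptyset}(1-x_{U'})\ge(2/3)^{|U|}$. Hence all the $E_U$ can be avoided.

Take a prime $Q\ge4/\vartheta^2$, and set $n_p=13QD^p$ and $b=\lceil64\ln(4n_p^2/\vartheta)\rceil$. Since $b$ grows linearly with $p$, we can fix $p$ such that $(1+\varepsilon/D)^p\ge2b$.

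(i) For $u\in B_p(v)$, draw the entry $u$ of $m_{(v,l)}$ uniformly and independently, and attach it to $u$. The support of a vector $c\in\mathbb F_Q^{\mathcal A}$ is the set $S$ of vertices at which it has a nonzero entry. Let $E_U$ be the event that $\sum_ac_am_a=0$ modulo $Q$ for some $c$ whose support satisfies $B_p(S)=U$ and $2b|S|\le|U|$. There are at most $2^{|U|}Q^{|U|/2}$ such vectors $c$. For each of them, the entries of $\sum_ac_am_a$ in $U$ are independent and uniform. Thus (\ref{eq:lll}) holds, and we fix vectors $m_a$ that avoid all the $E_U$.

If (i) failed, there would be a nontrivial relation modulo $Q$ with $|S|\le k/(2b)$. Take one with minimal support. Then $U=B_p(S)$ is connected, since otherwise the relation could be restricted to one connected component. By (\ref{eq:grow}), $|U|\ge2b|S|$. So $E_U$ occurs, a contradiction.

(ii) Draw independent uniform signs, and attach $s_{(v,l)}$ to $v$. Let $E_S$ be the event that $S$ violates (ii) for some $\tau$. Rounding $\tau$ to $n_p$-th roots of unity changes each $\chi_v$ by at most $\pi QD^p/n_p<1/4$, and there are at most $n_p^{2|S|}$ rounded vectors on $B_p(S)$. For each of them, Hoeffding's inequality for the real and imaginary parts gives $\Pr(|\chi_v|>1/4)\le4e^{-b/64}$, independently over $v$. Hence $\Pr(E_S)\le(4n_p^2e^{-b/64})^{|S|}$, and (\ref{eq:lll}) holds again.~$\blacksquare$

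\medskip
On $\C^{\mathcal A}$, define the diagonal matrices
$$
T_\sigma=\mathrm{diag}(\sigma^{m_a})\quad(\sigma\in\Disc^H),\qquad
\Theta=\mathrm{diag}(s_a),\qquad\Omega=\tfrac\pi2(\Id-\Theta),
$$
so that $e^{\ii\Omega}=\Theta$. For $\zeta\in\C^{\mathcal A}$, let $y_v$ be the mean of the $\zeta_{(v,l)}$ over $l$, and let $o_v=\sum_l|\zeta_{(v,l)}-y_v|^2$. Define
$$
(P\zeta)_{(v,l)}=y_v+\frac1{2D}\sum_{u\sim v}(y_u-y_v).
$$
The matrix $P$ is symmetric, stochastic and positive semidefinite. With $uv$ ranging over the edges of $H$,
$$
\mathcal E(\zeta):=\|\zeta\|^2-\zeta^*P\zeta=\sum_vo_v+\frac b{2D}\sum_{uv}|y_u-y_v|^2 .
$$

\begin{lemma}\label{lem:frus}
For all $\zeta\in\C^{\mathcal A}$ and $\tau\in\T^H$, we have $\|\zeta\|^2\le C\big(\mathcal E(\zeta)+\mathcal E(\Theta T_\tau\zeta)\big)$.
\end{lemma}

{\it Proof}: Let $y'_v,o'_v$ be associated with $\Theta T_\tau\zeta$, and let $Z=\{v:|\chi_v(\tau)|\le1/2\}$. By the Cauchy--Schwarz inequality, $b|y'_v-\chi_vy_v|^2\le o_v$. Since $o'_v+b|y'_v|^2=o_v+b|y_v|^2$, it follows that
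\begin{equation}\label{eq:Z}
\tfrac b2|y_v|^2\le o_v+o'_v\qquad(v\in Z).
\end{equation}
By Lemma~\ref{lem:code}(ii), a connected set $S$ disjoint from $Z$ satisfies $|S|\le|B_p(S)\setminus S|\le D^pe(S)$. Summing over connected components, $|S|\le D^pe(S)$ for every $S$ disjoint from $Z$. Let $g_v=|y_v|$ outside $Z$ and $g_v=0$ on $Z$. As in Cheeger's inequality,
$$
\|g\|^2=\int_0^\infty|\{g^2>t\}|\,dt\le D^p\sum_{uv}|g_u^2-g_v^2|
\le D^p\sqrt{2D}\,\|g\|\Big(\sum_{uv}|g_u-g_v|^2\Big)^{1/2}.
$$
Therefore $\|y\|^2\le C\big(\sum_{uv}|y_u-y_v|^2+\sum_{v\in Z}|y_v|^2\big)$. We conclude with (\ref{eq:Z}) and $\|\zeta\|^2=\sum_vo_v+b\|y\|^2$.~$\blacksquare$

\medskip
Let $\psi:\C\to\C$ be the gradient of a smooth convex radial function, with $\psi(z)=0$ for $|z|\le1/2$ and $\psi(z)=z$ for $|z|=1$. It acts on vectors entry by entry, and $\psi'$ denotes its real Jacobian. We use the real inner product $\langle\xi,\zeta\rangle=\mathrm{Re}\,\xi^*\zeta$.

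\begin{lemma}\label{lem:decay}
There is a constant $\beta\in(0,1]$ such that, for all measurable $\sigma(t)\in\Disc^H$ and $z(t)\in\Disc^{\mathcal A}$, the solutions of
$$
\dot\xi=(\ii\Omega-\mathcal L(t))\xi,\qquad\mathcal L=\Id-T_\sigma PT_\sigma^*+\psi'(z),
$$
satisfy $\|\xi(t)\|\le Ce^{-2\beta t}\|\xi(0)\|$.
\end{lemma}

{\it Proof}: Let $\mathcal M(\xi)=\min_{\tau\in\T^H}\mathcal E(T_\tau^*\xi)$. The function $\sqrt{\mathcal M}$ is $1$-Lipschitz, and Lemma~\ref{lem:frus} gives $\|\xi\|^2\le C(\mathcal M(\xi)+\mathcal M(\Theta\xi))$.

The function $\sigma\mapsto\|P^{1/2}T_\sigma^*\xi\|^2$ is subharmonic in each variable, so its maximum over $\Disc^H$ is attained on $\T^H$. As $\psi'$ is positive semidefinite, we get $\langle\xi,\mathcal L\xi\rangle\ge\mathcal M(\xi)\ge0$. Since $\mathcal L$ is symmetric and bounded, also $\|\mathcal L\xi\|^2\le C\langle\xi,\mathcal L\xi\rangle$.

The norm of $\xi(t)$ is nonincreasing, and
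$$
\mathcal I:=\int_0^2\langle\xi,\mathcal L\xi\rangle\,dt=\tfrac12\big(\|\xi(0)\|^2-\|\xi(2)\|^2\big).
$$
For $t\in[0,1]$, variation of constants gives $\|\xi(t+1)-\Theta\xi(t)\|^2\le C\mathcal I$. Hence
$$
\|\xi(2)\|^2\le\int_0^1\|\xi(t)\|^2dt
\le C\int_0^1\big(\mathcal M(\xi(t))+\mathcal M(\xi(t+1))+\mathcal I\big)dt\le C\mathcal I .
$$
So the norm contracts by a fixed factor on every interval of length $2$.~$\blacksquare$

\medskip
{\it Proof of Theorem~\ref{th:low}}:

{\it The network.} The parameters $\sigma_u$ are brought from the driven components by chains of filters, all of length $n=p+r$. For each $u\in H$, choose $\bar u\in J\cap B_r(u)$, and give the external input of $\bar u$ a coordinate $w^u\in\Disc$. For $0\le j\le n$, each $v\in B_j(\bar u)$ has a state $\sigma^u_{j,v}\in\Disc$, with
$$
\dot\sigma^u_{0,\bar u}=\omega(w^u-\sigma^u_{0,\bar u}),\qquad
\dot\sigma^u_{j,v}=\omega(\sigma^u_{j-1,v^-}-\sigma^u_{j,v})\quad(j\ge1).
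$$
Here $v^-$ is a fixed vertex of $B_1(v)\cap B_{j-1}(\bar u)$, and the constant $\omega\ge1$ is chosen below. Let $\hat T$ be the diagonal matrix whose entry $a=(v,l)$ is $\sigma^{m_a}$, evaluated at the local copies $\sigma^u_{n,v}$. The component $v$ also has the states $z_{(v,l)}\in\Disc$, with
\begin{equation}\label{eq:net}
\dot z=\big(\beta-1+\ii\Omega+\hat TP\hat T^*\big)z-\psi(z).
\end{equation}
The components outside $H$ obey $\dot x_i=-x_i$ on $[-1,1]$.

Each component reads only its neighbours and its own external input. Its dimension and its $C^2$ norm are bounded by constants. Its state set is invariant, because $|z_a|=1$ implies $\mathrm{Re}(\bar z_a\dot z_a)\le\beta-1\le0$.

{\it Stability.} Set $\sigma_u=\sigma^u_{n,\bar u}$. By induction on $j$, any two copies $\sigma^u_{j,v}$ and $\sigma^u_{j,v'}$ differ by at most $Ce^{-t/2}$. Thus $\|\hat TP\hat T^*-T_\sigma PT_\sigma^*\|\le Ce^{-t/2}$.

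Now linearize along any trajectory. The filters have the matrix $\omega(Y-\Id)$, with $Y^{n+1}=0$ and $\|Y\|\le\sqrt D$, so their variation decays like $Ce^{-t/2}$. It enters the variation of $z$ through a bounded operator. The variation of $z$ has the matrix $\beta+\ii\Omega-\mathcal L(t)$, up to a perturbation of norm $Ce^{-t/2}$. By Lemma~\ref{lem:decay} and Gronwall's lemma, its transition matrix from $s$ to $t$ has norm at most $Ce^{-\beta(t-s)}$. Integrating along segments of initial states gives (\ref{eq:stab}), with $\lambda=\beta/4$ and a constant $M$.

{\it Amplification.} For $h\le1/4$, let $\rho:[0,h]\to[0,1-h^2]$ be smooth, zero near $0$ and $h$, and equal to $1-h^2$ on $[h^2,h-h^2]$. Let $\Psi$ be the transition matrix on $[0,h]$ of
$$
\beta-1+\ii\Omega+T_{\rho(t)\one}PT_{\rho(t)\one}.
$$
On $[h^2,h-h^2]$, the diagonal entries of $T_{\rho\one}$ lie in $[1-QD^ph^2,1]$. So, in the $\ell^1$ operator norm,
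$$
\Psi=\Id+h(\beta-1+\ii\Omega+P)+O(h^2).
$$
Since $\one^\top P=\one^\top$, we can fix a constant $h$ such that
\begin{equation}\label{eq:amp}
\one^\top|\Psi y|\ge\mathrm{Re}\,\one^\top\Psi y\ge(1+\beta h/2)\,\one^\top y\qquad\text{for all }y\in(\R^+)^{\mathcal A},
\end{equation}
where $|\cdot|$ is taken entry by entry. Then fix $\omega$ so large that the functions $\rho_j=(1+\omega^{-1}\frac d{dt})^{n-j}\rho$, for $-1\le j\le n$, are bounded by $1$ in modulus. The choice is not circular, since $\beta$, $h$ and $\rho$ do not depend on $\omega$.

Denote by $[z]$ the state in which the oscillators equal $z$ and all other variables are zero. For $\tau\in\T^H$, apply the input $w^u=\rho_{-1}\tau_u$ from such a state. Then $\sigma^u_{j,v}=\rho_j\tau_u$, so $\hat T=T_\tau T_{\rho\one}$ and the filters are back at zero at time $h$. During this time, $\|z\|_\infty$ grows by a factor at most $e^{\beta h}<2$. If $\|y\|_\infty\le1/4$, the term $\psi$ therefore stays inactive, and this input steers $[T_\tau y]$ to $[T_\tau\Psi y]$ and $[0]$ to $[0]$. For any bisimulation function $V$, the function $W(z)=V([z],[0])$ thus satisfies
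\begin{equation}\label{eq:W}
W(T_\tau\Psi y)\le W(T_\tau y)\qquad(\tau\in\T^H,\ \|y\|_\infty\le1/4).
\end{equation}

{\it Small terms do not see phases.} Let $k'=k/(2b)$, and let $\tau$ be uniform on $\T^H$. If $|S|\le k'$, the variables $\tau^{m_{(v,l)}}$ with $v\in S$ are independent and uniform on $\T$. Indeed, by Lemma~\ref{lem:code}(i), every nontrivial character of this family has mean zero. Hence, if $U$ is a continuous function of the oscillators of at most $k'$ components, the law of $U(T_\tau z)$ depends only on $|z|$.

If $F$ is a sum of such functions, set $\bar F(z)=\mathbb E\,F(T_\tau z)$. If $F$ is a maximum of such functions, set $\bar F(z)=\max_\tau F(T_\tau z)$. In both cases $\bar F$ can be computed term by term, so that
\begin{equation}\label{eq:blind}
\bar F(z)=\bar F(|z|).
\end{equation}
For small $\epsilon>0$, define $y^0=\epsilon\one$ and $y^{j+1}=|\Psi y^j|$.

{\it Proof of (a).} Suppose that the width of $V$ is at most $k'$, and take $F=\varphi\circ W$. By (\ref{eq:W}) and (\ref{eq:blind}), $\bar F(y^{j+1})\le\bar F(y^j)$ as long as $\|y^j\|_\infty\le1/4$. By (\ref{eq:amp}), there is a first $j$ with $\|y^j\|_\infty>1/4$. Since $W(z)\ge\|z\|$, we obtain
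$$
\varphi(1/4)\le\bar F(y^j)\le\bar F(\epsilon\one).
$$
The right-hand side tends to $\varphi(0)$ as $\epsilon\to0$, a contradiction.

{\it Proof of (b).} We may assume $K\le k'$. Let $q=\lfloor k'/K\rfloor$, so that $q\ge k'/(2K)$, and let
$$
F(z)=\sum_{i=1}^\nu F_i([z],[0])^q .
$$
Expanding the powers shows that $F$ is a sum of terms of size $k'$, and we have $W^{\theta q}\le F\le\nu W^{\theta q}$. Fix $j$, and take $\epsilon$ so small that $y^0,\dots,y^j$ have entries at most $1/4$. Then (\ref{eq:W}) and (\ref{eq:blind}) give $\bar F(y^j)\le\nu^j\bar F(y^0)$. By (\ref{eq:amp}) and the Cauchy--Schwarz inequality, $\|y^j\|\ge(1+\beta h/2)^j\|y^0\|$. If $\ell$ is a Lipschitz constant of $V$, it follows that
$$
(1+\beta h/2)^{j\theta q}\le\nu^{j+1}\ell^{\theta q}.
$$
Letting $j\to\infty$ yields $\ln\nu\ge q\ln(1+\beta h/2)$, which proves (b).~$\blacksquare$

\medskip
The proof of (a) needs no rate, no gain and no uniform bound on $V$. It applies to every continuous $V\ge\|x-x'\|$ that vanishes at $([0],[0])$ and does not increase under common inputs.

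\subsection{Consequences}

The two theorems together give an exact criterion.

\begin{corollary}
Let $(G_n,A_n)$ have degrees less than $D$, and let $K_n\ge1$. The following are equivalent.
\begin{enumerate}
\item For all $L,M,\lambda$, the stable networks on $(G_n,A_n)$ with data $(D,L,M,\lambda)$ have bisimulation functions of width $O(K_n)$.
\item For every $r$, $\kappa_r(G_n,A_n)=O(K_n)$.
\end{enumerate}
\end{corollary}

We describe three cases, with the degree bound and the data fixed.

{\it Few inputs.} On any graph, width $O(1+|A|)$ suffices. Thus a stable circuit with a bounded number of input ports has a bisimulation function of bounded width, however it is wired.

{\it Planar graphs and lattices.} Here bounded width suffices for every $A$. Indeed, by the planar separator theorem~\cite{LT}, a planar graph $H$ of bounded degree splits into pieces of bounded size after removal of fewer than $\varepsilon|H|/2$ edges. One piece then has $e(S)<\varepsilon|S|$, so Lemma~\ref{lem:H} bounds $\kappa_r$. For lattices of fixed dimension, and for all families whose balls grow uniformly subexponentially, the bound follows from (\ref{eq:grow}).

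{\it Driven expanders.} Suppose that $A=I$ and that every set $S$ of at most $N/2$ vertices has at least $\varepsilon_0|S|$ outgoing edges. Then $\kappa_r>N/2$ for $r>1/\varepsilon_0$. For the network of Theorem~\ref{th:low}, every bisimulation function has width $\Omega(N)$. If $V^2$ is a polynomial, its degree is $\Omega(N)$. If $V^2$ is a maximum of positive semidefinite quadratic forms, then part (b) with $K=2$ shows that there are $e^{\Omega(N)}$ of them. Yet the stability constants of this network do not depend on $N$, and freezing its inputs restores bounded width.

\section{Conclusions}

We have determined, up to constants, the worst-case size of the subsystems from which a bisimulation function can be assembled by a sum or a maximum. For smooth, incrementally exponentially stable networks of bounded degree on compact convex sets, it is the expansion scale of the driven components. Above this scale, formula (\ref{eq:V}) always gives a bisimulation function. Below it, there are stable networks for which no rule of sum type or of maximum type can succeed.

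The lower bounds cover sums, maxima, and maxima of nonnegative sums. Whether deeper alternations of these operations must also have exponential size on driven expanders is left open.

\end{document}
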